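# Maximum Likelihood Thresholds for Sparse Conditional Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a $p$-dimensional vector $X$ is Gaussian given an index variable $Z$, that its conditional precision matrix $\Omega(z)$ is supported on a fixed graph, and that each index value is observed once. We ask how many observations are needed for the maximum likelihood estimator to exist when the entries of $\Omega(z)$ are expanded in $K$ basis functions. For $K=1$ this is the maximum likelihood threshold of the graph, for which no combinatorial formula is known. We show that the answer becomes explicit once the entries vary. Let $\gamma$ be one plus half the maximum average degree. With positivity imposed at the observed index values, the threshold lies between $(K-2)\gamma$ and $\lceil (K+1)\gamma\rceil$ for every graph, and equals $\lceil K\gamma\rceil$ once $K$ exceeds a polynomial in $p$. This holds for every analytic basis containing the constants. For polynomials constrained to be positive semidefinite on a whole interval, the two bounds hold with an explicit constant within $1/2$ of $\gamma$.

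## 1 Introduction

Graphical models describe the dependence among many variables through the zeros of a precision matrix. One of their practical advantages is that they can be fitted from fewer observations than variables. The smallest sample size at which the Gaussian likelihood on a graph $G$ has a maximizer almost surely is called the maximum likelihood threshold, $\mathrm{mlt}(G)$. It is closely tied to generic rigidity and is difficult to determine (see Bernstein, 2026, for a survey).

The strength of an association often changes with time or with another index variable. Wang and Kolar (2014) model this by a conditional precision matrix $\Omega(z)$ whose entries vary while its graph stays fixed. They point out a feature that separates this model from the multi-class model of Danaher et al. (2014): the index values are distinct, so the observations cannot be grouped into replicates.

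In this paper we ask how many observations it takes to fit such a model, on a given graph, without a penalty. There is a natural guess. A set $U$ of variables carries one function for each of its vertices and edges, and each observation supplies $|U|$ numbers about them. The threshold should therefore be the largest number of parameters per variable in a subgraph. For constant matrices this guess is wrong by an unbounded factor. On the balanced complete bipartite graph it gives about $p/4$, while the threshold is about $\sqrt{2p}$ (Blekherman and Sinn, 2019). We prove that for varying matrices the guess is right on every graph: up to a relative error of order $1/K$ uniformly in the graph, and exactly for large $K$.

The work is related to three lines of research: (i) varying graphical models, (ii) existence of maximum likelihood estimators, and (iii) polynomial interpolation. In the first, Zhou et al. (2010), Kolar et al. (2010) and Lu et al. (2018) use kernel smoothing, and Zhang and Li (2023) use a precision matrix that is linear in covariates. These papers study regularized estimators.

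In the second, Buhl (1993) bounds $\mathrm{mlt}(G)$ using cliques and treewidth, and Ben-David (2015) bounds it using degeneracy. Uhler (2012) gives an algebraic bound, which Gross and Sullivant (2018) relate to rigidity. Bernstein et al. (2024) characterize the threshold through positive semidefinite stresses. A parameter count is correct for generic linear concentration models (Bernstein et al., 2023), but a graph does not define a generic model. All of these results concern identically distributed observations, and we know of no earlier determination of the threshold for a varying matrix.

In the third, equations like ours govern the dimensions of secant varieties. The general method of Ådlandsvik (1987) and Blomenhofer and Casarotti (2023) locates the critical number of points to within the order of the dimension, which here is $p$. It does not address positivity. For sparse graphs we need an error that does not grow with $p$.

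Our contributions are two-sided bounds for every graph and every design (Theorem 2), an exact formula for large $K$ (Theorem 4), and an extension to arbitrary analytic bases (Corollary 5).

### 1.1 Notation

We write $[p]=\{1,\dots,p\}$ and $\mathbb I\{\cdot\}$ for an indicator. The graph $G=([p],E)$ has at least one edge. For $U\subseteq[p]$, the set $\bar E(U)$ consists of the edges inside $U$ and the loops $uu$, $u\in U$. We put $N(U)=|\bar E(U)|$ and $\bar E=\bar E([p])$. A symmetric matrix supported on $F\subseteq\bar E$ is identified with a vector indexed by $F$. Throughout, $m=K-1$.

## 2 Methodology

### 2.1 Preliminaries

We observe independent pairs $(x^i,z^i)$, $i\in[n]$, with
$$x^i\mid z^i\sim\mathcal N\big(0,\Omega^*(z^i)^{-1}\big),$$
and write $x=(x^1,\dots,x^n)$. Except in Corollary 5, we work under two assumptions.

**A1 (Design).** The index values $z^1,\dots,z^n$ are distinct points of $(0,1)$.

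**A2 (Basis).** We fit a matrix in the space $\mathcal L$ of real symmetric matrices supported on $\bar E$ whose entries are polynomials of degree less than $K$.

Positivity can be imposed in two natural ways:
$$\mathcal C_0=\{\Omega\in\mathcal L:\Omega(z^i)\succeq0\text{ for all }i\},\qquad \mathcal C_1=\{\Omega\in\mathcal L:\Omega(z)\succeq0\text{ on }[0,1]\}.$$
The first follows Wang and Kolar (2014), who constrain the matrix at the observed index values. We treat both, using a subscript $\sigma\in\{0,1\}$.

### 2.2 Estimation Procedure

The maximum likelihood estimator solves
$$\min_{\Omega\in\mathcal C_\sigma}\ \sum_{i\in[n]}\Big((x^i)^\top\Omega(z^i)x^i-\log\det\Omega(z^i)\Big),\tag{1}$$
where the objective is $+\infty$ if some $\Omega(z^i)$ is singular. Following the rigidity literature, we call a nonzero $\Omega\in\mathcal L$ a *stress* if $\Omega(z^i)x^i=0$ for all $i$. The usual existence criterion (Bernstein et al., 2024) takes the following form.

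**Lemma 1.** *If $n\ge K$ and $\mathcal C_\sigma$ contains no stress, then (1) has a unique minimizer. If $\mathcal C_\sigma$ contains a stress that is nonzero at some $z^i$, then the objective is unbounded below.*

We say that the estimator *exists almost surely* if (1) has a unique minimizer for Lebesgue-almost every $x$. We say that it *can fail* if both of the following hold:

- The objective is unbounded below on a nonempty open set of $x$. This event then has positive probability under every $\Omega^*$.
- For every $\delta>0$, the event has probability at least $1-\delta$ under some $\Omega^*$ in the interior of $\mathcal C_\sigma$.

**Relationship to related work.** With the graph fixed and the penalty removed, the local likelihood of Wang and Kolar (2014) separates into static problems. It requires $\mathrm{mlt}(G)$ observations in each kernel window. Likewise, a piecewise constant fit on $K$ bins requires $K\,\mathrm{mlt}(G)$ observations. Program (1) does not separate, and its threshold turns out not to be a function of $K$ and $\mathrm{mlt}(G)$.

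## 3 Existence of the Estimator on an Arbitrary Graph

Define
$$\gamma_\sigma=\max_U\ \min_{T\subsetneq U}\ \frac{N(U)-N(T)}{|U|-|T|+\sigma\,\mathbb I\{T=\emptyset\}},\tag{2}$$
where $U$ ranges over nonempty sets that induce connected subgraphs. These constants satisfy
$$\gamma_0=\max_{U\ne\emptyset}\frac{N(U)}{|U|},\qquad \gamma_0-\tfrac12\le\gamma_1\le\gamma_0.\tag{3}$$
The upper bounds follow by taking $T=\emptyset$. For the lower bounds, take a connected maximizer $U$ of $N(U)/|U|$ and use $N(U)\le|U|(|U|+1)/2$. Thus $\gamma_0$ is one plus half the maximum average degree, and can be computed in polynomial time (Goldberg, 1984). Taking $U$ to be an edge shows that $\gamma_0\ge3/2$ and $\gamma_1\ge1$.

**Theorem 2.** *Suppose that A1 and A2 hold, and let $\sigma\in\{0,1\}$.*

*(a) If $n\ge(K+1)\gamma_\sigma$, the estimator exists almost surely.*

*(b) If $1\le n\le(K-2)\gamma_\sigma$, the estimator can fail.*

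The proof is in Appendix A.1. The gap between the bounds is $3\gamma_\sigma$, regardless of $p$, $K$ and the maximum degree. Since there are finitely many graphs on $[p]$, part (a) also applies to a graph selected from the same data.

For comparison, the static arguments of Buhl (1993) and Ben-David (2015) adapt directly to (1). They place the threshold between roughly $K/2$ times the clique number and $K$ times one plus the degeneracy. On a triangle-free $d$-regular graph this leaves the range from $K$ to $K(d+1)$. Theorem 2 gives $K(1+d/2)(1+\mathcal O(1/K))$ for $\sigma=0$.

**Remark 3.** Neither offset in Theorem 2 can be improved in general.

Let $G$ be complete and $K$ odd. If $n<p(K+1)/2$, there is a nonzero vector polynomial $v$ of degree at most $m/2$ with $v(z^i)^\top x^i=0$ for all $i$. Then $vv^\top$ is a stress in $\mathcal C_1$. Since $\gamma_1=p/2$, part (a) is exact here.

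Next let $K=2$. At an interior design point, a stress in $\mathcal C_0$ is a strict convex combination of its two extreme values. Both are positive semidefinite, so both annihilate the $n-2$ interior observations. Hence $\mathrm{mlt}(G)+2$ observations suffice. On the balanced complete bipartite graph this is $\mathcal O(\sqrt p)$, while $\gamma_\sigma\ge p/4$. So $K-2$ cannot be replaced by $K-c$ for any constant $c<2$.

## 4 The Exact Threshold

For large $K$ the gap closes completely.

**Theorem 4.** *Suppose that A2 holds, $\sigma=0$, and $K\ge7p^2(p+|E|)$. For almost every design, the estimator exists almost surely if $n\ge K\gamma_0$, and can fail if $1\le n<K\gamma_0$.*

The proof is in Appendix A.2. Some lower bound on $K$ is necessary. By Remark 3, the conclusion is false for the complete graph whenever $K$ is odd and $K\le p-2$.

The result does not depend on the choice of polynomials or on the dimension of the index variable.

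**Corollary 5.** *Let the $z^i$ be drawn from a positive density on a connected open set $\mathcal Z\subseteq\mathbb R^l$. In A2, replace the polynomials by any $K$-dimensional space of real-analytic functions on $\mathcal Z$ that contains the constants. Let $n^*$ be the smallest sample size for which (1), with $\sigma=0$, has a unique minimizer with probability one. Then*
$$(K-2)\gamma_0<n^*\le\lceil(K+1)\gamma_0\rceil,$$
*and $n^*=\lceil K\gamma_0\rceil$ if $K\ge7p^2(p+|E|)$.*

This covers trigonometric series, multivariate polynomials, and precision matrices that are affine in $K-1$ continuous covariates.

## 5 Examples

Table 1 evaluates (2) on several families. The third row is the scale-free design in the simulations of Wang and Kolar (2014). The last column is from Buhl (1993) and Blekherman and Sinn (2019).

| Graph | $\gamma_0$ | $\gamma_1$ | $\mathrm{mlt}(G)$ |
|---|---|---|---|
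| Tree | $2-1/p$ | $(2p-1)/(p+1)$ | $2$ |
| Cycle | $2$ | $2p/(p+1)$ | $3$ |
| 5-clique with trees attached | $3$ | $5/2$ | $5$ |
| Complete | $(p+1)/2$ | $p/2$ | $p$ |
| Balanced complete bipartite | $1+p/4$ | $p(p+4)/(4p+4)$ | $\sim\sqrt{2p}$ |

Table 1: Observations needed per basis function as $K\to\infty$, and the static threshold.

We draw three conclusions.

- Hubs carry no cost of their own. A star and a chain have the same constants.
- Cliques no longer determine the threshold of a chordal graph. An edge has $\gamma_0=3/2$, while a path on three vertices has $\gamma_0=5/3$.
- Compared with $K$ bins, an analytic basis needs about half as many observations on a large complete graph. On a complete bipartite graph it needs more, by a factor of order $\sqrt p$.

## 6 Discussion

When the entries of a sparse precision matrix vary with an index, existence of the estimator is governed by the densest subgraph. Three questions remain open. We do not know whether the condition on $K$ in Theorem 4 can be made to depend on $\gamma_0$ alone. We have no exact formula for $\mathcal C_1$. Finally, our results concern almost sure existence and the least favourable $\Omega^*$. For a particular well-conditioned matrix, fewer observations may suffice with high probability.

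## A Proofs

### A.1 Proof of Theorem 2

Let $R_x:\mathcal L\to\mathbb R^{n(p+\sigma)}$ record the vectors $\Omega(z^i)x^i$ and, if $\sigma=1$, also the numbers $(x^i)^\top\Omega'(z^i)x^i$. Every stress in $\mathcal C_\sigma$ lies in $\ker R_x$, because a nonnegative function has zero derivative at an interior zero. The proof has three steps.

**Step 1:** Control the degrees of the polynomial solutions of these equations (Lemmas 6 and 7).

**Step 2:** Relate the resulting counts to $\gamma_\sigma$ (Lemma 8).

**Step 3:** Deform a solution into a positive semidefinite one (Lemma 9).

We first introduce a class of equations that is closed under restriction and projection. Treat the $x^i_v$ as indeterminates, and let $\mathbb F$ be the field of real rational functions in them. Fix $F\subseteq\bar E$. Let $\theta_u$ multiply coordinate $vw$ by $\mathbb I\{v=u\}+\mathbb I\{w=u\}$. Let $\Lambda$ be an $\mathbb R[t]$-module such that
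$$t^2\mathbb R[t]^F\subseteq\Lambda\subseteq\mathbb R[t]^F,\qquad t\,\theta_u\Lambda\subseteq\Lambda\quad\text{for all }u.\tag{4}$$
Let $g_e$, $e\in F$, be real polynomials with no zero at a design point. The associated *system* is the module $M$ of all $\Omega\in\mathbb F[z]^F$ such that $g_e$ divides $\Omega_e$ for each $e$ and
$$\big(x^i_vx^i_w\,\Omega_{vw}(z^i+t)\big)_{vw\in F}\in\mathbb F\otimes\Lambda\qquad\text{for each }i.\tag{5}$$

For $F'\subseteq F$, let $M(F')=M\cap\mathbb F[z]^{F'}$, and let $c(F')$ be its codimension over $\mathbb F$ in $\mathbb F[z]^{F'}$. Then $M(F')$ is a system. By the Chinese remainder theorem, so is the projection of $M$ onto the coordinates $F\setminus F'$. The codimension function of the projection is $F''\mapsto c(F'\cup F'')-c(F')$.

Our equations are of this type. For $U\subseteq[p]$, the equations $(\Omega(z^i)x^i)_u=0$, $u\in U$, correspond to
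$$\Lambda_0=\Big\{\omega:\sum_v\omega_{uv}(0)=0\text{ for }u\in U\Big\}.$$
When $F\subseteq\bar E(U)$, adding the derivative equation gives
$$\Lambda_1=\Big\{\omega\in\Lambda_0:\sum_{v,w}\omega_{vw}'(0)=0\Big\},$$
with the sum over ordered pairs. Condition (4) is clear for $\Lambda_0$. For $\Lambda_1$ it follows from $\sum_{v,w}(\theta_u\omega)_{vw}(0)=2\sum_v\omega_{uv}(0)=0$. If $r(F')$ is the rank of the zero-one incidence matrix of $U$ and $F'$, then for $\Lambda_\sigma$,
$$c(F')=n\big(r(F')+\sigma\,\mathbb I\{F'\ne\emptyset\}\big)+\sum_{e\in F'}\deg g_e.\tag{6}$$

A system has a module basis $b_1,\dots,b_{|F|}$ whose leading coefficient vectors are linearly independent (Forney, 1975). The degrees $\mu_l$ of the $b_l$ sum to $c(F)$. The space $W_j$ of elements of degree at most $j$ has the basis $\{z^kb_l:k+\mu_l\le j\}$.

Call $M$ *$j$-generated* if all $\mu_l\le j$. This is equivalent to $W_j$ spanning $\mathbb F(z)^F$ over $\mathbb F(z)$. It is also equivalent to
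$$\mathbb F[z]^F=M+\{\Omega:\deg\Omega<j\},\tag{7}$$
because the vectors of degree less than $j$ span a space of dimension $\sum_l\min(j,\mu_l)$ modulo $M$.

The next lemma is the source of the dimension-free error. Differentiating in the data raises the degree by one, an idea familiar from the theorem of Grauert and Mülich (1975). Here two differentiations are enough to isolate any entry.

**Lemma 6.** *If no coordinate vanishes on all of $W_j$, then $M$ is $(j+2)$-generated.*

*Proof.* Let $V_k$ be the $\mathbb F(z)$-span of $W_k$. Fix $u$ and $\Omega\in W_k$, and let $\partial_i=x^i_u\,\partial/\partial x^i_u$ act on coefficients. The operators $\partial_i$ and $\theta_u$ preserve divisibility by the $g_e$.

Differentiating (5) shows that $\partial_i\Omega$ satisfies (5) at every design point other than $z^i$, and that $\partial_i\Omega+\theta_u\Omega$ satisfies it at $z^i$. Hence
$$\Psi=\theta_u\Omega+\sum_i\partial_i\Omega\in W_k.$$
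By (4), $(z-z^i)\theta_u\Omega$ also satisfies (5) at $z^i$. Therefore $\Psi_i=(z-z^i)\partial_i\Omega\in W_{k+1}$, and
$$\theta_u\Omega=\Psi-\sum_i\frac{\Psi_i}{z-z^i}\in V_{k+1}.$$
Thus $\theta_uV_k\subseteq V_{k+1}$ for every $k$. The projection onto an edge $uv$ is $\theta_u\theta_v$, and the projection onto a loop $uu$ is $\theta_u(\theta_u-1)/2$. So $V_{j+2}$ contains every coordinate vector. $\square$

**Lemma 7.** *Let $F_j$ be the set of coordinates that do not vanish on all of $W_j$.*

*(a) For every $F'\subsetneq F_j$, we have $c(F_j)-c(F')<(j+2)|F_j\setminus F'|$.*

*(b) If $j\ge2$ and $c(F)-c(F')\le(j-1)|F\setminus F'|$ for every $F'\subsetneq F$, then $M$ is $j$-generated.*

*Proof.* (a) By Lemma 6, $M(F_j)$ is $(j+2)$-generated, and by (7) so is its projection onto $F_j\setminus F'$. The projection contains a nonzero element of degree at most $j$. Its basis degrees are therefore at most $j+2$, and one is at most $j$. Summing them gives the claim.

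(b) We use induction on $|F|$. If $W_{j-2}=0$, all $\mu_l$ are at least $j-1$. Their sum is at most $(j-1)|F|$, so they all equal $j-1$.

Otherwise $F_{j-2}\neq\emptyset$, and $M(F_{j-2})$ is $j$-generated by Lemma 6. The projection onto the remaining coordinates satisfies the hypothesis, so it is $j$-generated by induction. To obtain (7), first reduce the remaining coordinates modulo $M$, and then reduce those in $F_{j-2}$ modulo $M(F_{j-2})$. $\square$

We state the counting lemma in the generality needed for Theorem 4. Let $U$ and $P$ be disjoint vertex sets, and put $F_P(T)=\bar E(T\cup P)\setminus\bar E(P)$ for $T\subseteq U$. A subset of $F_P(U)$ splits into *pieces*, its components under adjacency at vertices of $U$. The rank $r$ is additive over pieces.

**Lemma 8.** *Let $\gamma>0$, let $H$ be a piece, and let $T$ be its set of vertices in $U$. If $|H|\ge\gamma r(H)$, then*
$$|H|-\gamma r(H)\le|F_P(T)|-\gamma|T|,$$
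*with equality only if $H=F_P(T)$.*

*Proof.* A linear relation among the rows indexed by $T$ has opposite coefficients at the ends of each edge of $H$ inside $T$. So $r(H)\ge|T|-1$. If $H$ contains a loop or an edge to $P$, then $r(H)=|T|$ and the claim is immediate.

Otherwise $\binom{|T|}2\ge|H|\ge\gamma(|T|-1)$, which gives $|T|\ge2\gamma$. Since $H$ omits all loops,
$$|H|-\gamma r(H)\le|F_P(T)|-\gamma|T|-(|T|-\gamma),$$
and $|T|-\gamma>0$. $\square$

We now allow complex coefficients. Call $\Omega$ *regular* if its coefficient of $z^m$ has no vanishing principal minor. Call it *good* if, in addition, every $\Omega(z^i)$ has rank $p-1$, and the kernel vectors $x^i$ are such that $R_x$ is onto and $R_x\Omega=0$.

**Lemma 9.** *Let $G$ be connected, $m\ge2$, and $(1+\sigma)n\le(m-1)p$. If a good matrix exists, then there is a real good matrix $\bar\Omega\in\mathcal C_\sigma$, with kernel vectors $\bar x$, such that every $x$ near $\bar x$ has a stress in $\mathcal C_\sigma$ of rank $p-1$ at each $z^i$.*

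*Proof.* Let $\pi(z)=\prod_i(z-z^i)$, and let $\mathcal X$ be the variety of regular matrices whose determinant is divisible by $\pi^{1+\sigma}$. Suppose that $\Omega$ is regular and each $\Omega(z^i)$ has rank $p-1$ with kernel vector $x^i$. By Jacobi's formula, $(\det\Omega)'(z^i)$ is a nonzero multiple of $(x^i)^\top\Omega'(z^i)x^i$. Thus $\Omega\in\mathcal X$ if and only if $R_x\Omega=0$, and the good matrices form a nonempty Zariski open subset of $\mathcal X$.

*A positive smooth point.* If $\sigma=1$, form the quadratics $(z-z^i)^2$. If $\sigma=0$, sort the design and form the quadratics $(z-z^{2j-1})(z-z^{2j})$, appending the point $2$ when $n$ is odd. There are at most $p\lfloor m/2\rfloor$ quadratics. Distribute them among the entries of a diagonal matrix $D$, at most $\lfloor m/2\rfloor$ to each. Complete each entry to a monic polynomial of degree $m$ using factors $z+b$, with all $b$ distinct and positive.

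The diagonal entries of $D$ are pairwise coprime, and $\det D$ has a simple root. By coprimality, the map
$$(h_u)\mapsto\sum_uh_u\prod_{v\ne u}D_{vv},\qquad\deg h_u<m,$$
is a bijection onto the polynomials of degree less than $mp$. This map is the differential of the determinant in diagonal directions. So the equations of $\mathcal X$ have independent differentials at $D$, and $D$ is a smooth point.

Every real point of $\mathcal X$ near $D$ lies in $\mathcal C_\sigma$. For $\sigma=0$, it is singular with $p-1$ positive eigenvalues at each $z^i$. For $\sigma=1$, it has at least $p-1$ positive eigenvalues throughout $[0,1]$, and its determinant divided by $\pi^2$ is positive there.

*A finite map.* We adapt an argument from inverse eigenvalue theory (Friedland, 1977). Let $b(\Omega)$ consist of the off-diagonal entries and the leading coefficients of the diagonal entries. As $\Omega$ ranges over regular matrices, $b(\Omega)$ ranges over the complement $\mathcal B$ of a hypersurface in an affine space. Writing $C$ for the leading coefficient matrix, set
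$$\Phi(\Omega)=\big(b(\Omega),\ \det\Omega/\det C\big).$$

We claim that $\Phi$ is proper. Otherwise there is a sequence along which $\Phi$ converges while the remaining diagonal coefficients are unbounded. Choose $\lambda\to\infty$ so that the largest of these coefficients in $\lambda^{-m}\Omega(\lambda z)$ has modulus one. A subsequence tends to $z^mC+\mathrm{diag}(h_u)$, where $\deg h_u<m$ and not all $h_u$ vanish. The determinant of this limit is $z^{mp}\det C$. It also equals
$$\sum_{J\subseteq[p]}z^{m(p-|J|)}\det C_{J^cJ^c}\prod_{u\in J}h_u .$$
The term $J=\{u:h_u\ne0\}$ vanishes at zero to strictly lower order than every other term, and to order less than $mp$. This is a contradiction. So $\Phi$ is a proper map of affine varieties, and hence is finite.

*Irreducibility.* Let $\mathcal P$ be the affine space of monic multiples of $\pi^{1+\sigma}$ of degree $mp$. Let $\mathcal Y$ be a component of $\mathcal X=\Phi^{-1}(\mathcal B\times\mathcal P)$. Counting equations gives $\dim\mathcal Y\ge\dim(\mathcal B\times\mathcal P)$, so $\mathcal Y$ maps onto $\mathcal B\times\mathcal P$. In particular, it contains a diagonal matrix $\mathrm{diag}(f_u)$ with monic entries of degree $m$ and determinant $\det D$. Such a matrix is an assignment of the roots of $\det D$ to the vertices, $m$ to each.

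Let $uv$ be an edge such that $Q=f_uf_v$ has a simple root. We show that $\mathcal Y$ contains every redistribution of roots between $u$ and $v$. Hold the other entries fixed, and let $\mathcal Y_Q$ be the variety of blocks
$$\begin{pmatrix}f&g\\g&\tilde f\end{pmatrix},\qquad f\tilde f=Q+g^2,\qquad \deg g<m,$$
with $f$ and $\tilde f$ monic of degree $m$. Every component has dimension at least $m$ and has finite fibres over $g$, so it dominates the space of $g$.

The curve $y^2+Q(z)=0$ is irreducible. Embed it by $(z,\dots,z^{m-1},y)$. The roots of $Q+g^2$ then correspond to its section by the hyperplane $y=g(z)$. The monodromy group of a general hyperplane section of an irreducible complex curve is the full symmetric group (Arbarello et al., 1985, Chapter III, §1). It acts transitively on the choices of $f$, so $\mathcal Y_Q$ is irreducible.

The map $\mathcal Y\to\mathcal B\times\mathcal P$ is finite and surjective, with smooth target. By the going-down theorem, some irreducible subvariety of $\mathcal Y$ through $\mathrm{diag}(f_u)$ maps onto $\Phi(\mathcal Y_Q)$. On this subvariety the other diagonal entries are monic divisors of $\det D$, so they do not vary. The subvariety therefore equals $\mathcal Y_Q$, which contains all the redistributions.

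Now fix a simple root $\xi$ of $\det D$. We may exchange roots across any edge that has $\xi$ at one end. To exchange two roots across another edge, move $\xi$ to that edge along a shortest path without displacing either root. This is possible because $m\ge2$. Make the exchange, and then undo the moves of $\xi$. Since $G$ is connected, every assignment can be reached. Thus every component of $\mathcal X$ contains the smooth point $D$, and $\mathcal X$ is irreducible.

*Conclusion.* The real points near a real smooth point are Zariski dense in an irreducible variety. So there is a real good $\bar\Omega$ arbitrarily close to $D$. Since $R_{\bar x}$ is onto, $\ker R_x$ varies continuously near $\bar x$ and contains a real matrix close to $\bar\Omega$. That matrix has rank $p-1$ at each $z^i$. It lies in $\mathcal X$ near $D$, and hence in $\mathcal C_\sigma$. $\square$

We now prove the theorem, using the systems given by $\Lambda_\sigma$ with all $g_e=1$.

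*Proof of (a).* For almost every real $x$, the solution spaces of degree at most $m$ have the same dimensions as over $\mathbb F$, simultaneously for all $U$ and all $F\subseteq\bar E(U)$. They therefore have the same supports. Fix such an $x$, and note that $n>K$.

Suppose that $\mathcal C_\sigma$ contains a stress. Restrict it to a connected component $U$ of its support. No diagonal entry of this block is the zero polynomial, since positivity would then force the whole row to vanish at $n>m$ points. So for the system on $\bar E(U)$, the set $F_m$ contains every loop.

For $T\subsetneq U$, apply Lemma 7(a) and (6) with $F'=F_m\cap\bar E(T)$. This gives
$$n\big(|U|-|T|+\sigma\,\mathbb I\{T=\emptyset\}\big)<(K+1)\big(N(U)-N(T)\big).$$
Hence $n<(K+1)\gamma_\sigma$, a contradiction. Lemma 1 completes the proof.

*Proof of (b).* Let $U$ attain $\gamma=\gamma_\sigma$ in (2), and work on the graph induced by $U$, with $F=\bar E(U)$. We have $|U|\ge2$ and $m\ge2$. Taking $T=\emptyset$ gives $\gamma(|U|+\sigma)\le N(U)$, and hence $(1+\sigma)n\le(m-1)|U|$.

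Given $F'\subseteq F$, let $T$ be the set of vertices of those pieces $H$ with $|H|\ge\gamma r(H)$. By Lemma 8 and the choice of $U$,
$$|F'|-\gamma r(F')\le N(T)-\gamma|T|\le N(U)-\gamma|U|.$$
Together with $\gamma(|U|+\sigma)\le N(U)$ and (6), this shows that
$$c(F)-c(F')\le(n/\gamma)|F\setminus F'|\le(m-1)|F\setminus F'|.$$
By Lemma 7(b), $M$ is $m$-generated.

By (7), $R_x$ is onto and the coefficient of $z^m$ in an element of $W_m$ can be prescribed freely. Since $W_m$ generates $M$, it takes the same values at $z^i$ as $M$ does. These values include $\mathrm{diag}(x^i)^{-1}L\,\mathrm{diag}(x^i)^{-1}$, where $L$ is the graph Laplacian, which has rank $|U|-1$. A general element of $W_m$ is therefore regular and has this rank at every $z^i$. Substituting a general real $x$ gives a good matrix.

Apply Lemma 9 and extend the stresses by zero outside $U$. By Lemma 1, the objective is unbounded on a nonempty open set, which we may take to be invariant under nonzero rescaling of each $x^i$. Finally, let $\Omega^*=\bar\Omega+\epsilon I$. As $\epsilon\to0$, the vector $\sqrt\epsilon\,x^i_U$ converges in distribution to a nondegenerate Gaussian multiple of $\bar x^i$. The probability of the open set therefore tends to one. $\square$

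### A.2 Proof of Theorem 4

We split the graph into layers and solve each layer at a degenerate configuration of observations. Monomial degenerations and collisions of points are standard in interpolation problems (Draisma, 2008; Ciliberto and Miranda, 2005). Here a collision produces a single equation with a free coefficient, which lets us remove one dimension at a time.

Start with $P=\emptyset$. Choose an inclusion-minimal nonempty $U\subseteq[p]\setminus P$ that maximizes $|F_P(U)|/|U|$, add it to $P$, and repeat. For a layer $(U,P)$ write
$$F=F_P(U),\qquad q=|U|,\qquad\nu=|F|,\qquad\gamma=\nu/q.$$
The first layer has $\gamma=\gamma_0$. The ratios do not increase, since otherwise two consecutive layers together would have been a better choice. By minimality, $U$ induces a connected graph. Lemma 8 and minimality show that $|H|<\gamma r(H)$ for every piece $H\neq F$. Hence
$$\gamma r(F')\ge|F'|+1/q\qquad\text{for }\emptyset\ne F'\subsetneq F.\tag{8}$$

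One observation gives $q$ linear forms $(\Omega(z^i)x^i)_u$, $u\in U$, on the elements of $\mathcal L$ supported on $F$. A *limit of $l$ observations* is a limit of lists of $lq$ such forms, each list taken after an invertible linear transformation. Limits may be concatenated, transformed and iterated. If a limit has full rank, then so do the forms of almost every data set.

**Lemma 10.** *Let $q\ge2$. Label $U$ as $[q]$ so that each vertex after the first has an earlier neighbour. There is a set $A\subseteq F$ of size $2q-1$, containing $11$ and $12$, such that for all real $\zeta$ and $\tau$ the forms*
$$\Omega_e(\zeta)\quad(e\in A),\qquad\tau\,\Omega_{11}'(\zeta)+\Omega_{12}'(\zeta)$$
*are a limit of two observations.*

*Proof.* Both observations will vanish on $P$. Place the first at $\zeta$, with $x_v=\epsilon^v$. As $\epsilon\to0$, its rescaled form for $w$ tends to $\Omega_{wv}(\zeta)$, where $v\in U$ is least with $wv\in F$. These $q$ entries are distinct. The set $B$ that they form contains $11$ and all edges from $1$ to $U$, but no other loop.

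Place the second observation $y$ at $\zeta+\epsilon$. Subtract multiples of the forms already obtained, divide the form for vertex $1$ by $\epsilon$, and let $\epsilon\to0$. This gives
$$\sum_v\Omega_{1v}'(\zeta)y_v\qquad\text{and}\qquad\sum_{v:\,wv\notin B}\Omega_{wv}(\zeta)y_v\quad(w\ge2).$$

Finally, put $y_1=\tau\epsilon^2$ and $y_v=\epsilon^v$ for $v\ge2$, rescale, and let $\epsilon\to0$. The first form tends to the required derivative form. The form for $w$ tends to $\Omega_{wv}(\zeta)$, where $v\in U$ is least with $wv\in F\setminus B$. Since $ww\notin B$, we have $v\le w$. So these $q-1$ entries are distinct. $\square$

**Lemma 11.** *Let $q\ge2$, $K\ge7q^2\nu$ and $|n-K\gamma|\le1$, and put $a=K\nu-nq$. Some limit of $n$ observations has a kernel of dimension $\max(a,0)$. If $a\ge1$ and $P=\emptyset$, the limit can be taken with the first observation fixed, and with a kernel that contains a regular matrix of rank $q-1$ at $z^1$.*

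*Proof.* Let $s=3\nu$. Use $n-2s$ ordinary observations and $s$ copies of Lemma 10, at new distinct points $\zeta_1,\dots,\zeta_s$. For $J\subseteq[s]$, let $M^J$ be defined by the ordinary observations and the equations
$$\Omega_e(\zeta_j)=0\quad(e\in A,\ j\in[s]),\qquad\Omega_{11}'(\zeta_j)=\Omega_{12}'(\zeta_j)=0\quad(j\in J).$$
These are divisibility conditions, so $M^J$ is a system. Write $c^J$ for its codimension function and $W^J$ for its elements of degree at most $m$.

By (6), $c^J(F)=nq-s+2|J|$. Since $|a|\le q\le\nu$,
$$c^\emptyset(F)\le(K-2)\nu,\qquad c^{[s]}(F)\ge(K+1)\nu.$$
For $\emptyset\ne F'\subsetneq F$, inequality (8) gives
$$c^J(F')\ge(n-2s)r(F')\ge K|F'|+K/q-(6\nu+1)q\ge(K+1)|F'|.$$
By Lemma 7, $W^{[s]}=0$ and $M^\emptyset$ is $m$-generated. In particular, $\dim W^\emptyset=s+a$. If $P=\emptyset$, the Laplacian argument in the proof of Theorem 2(b) shows that a general element of $W^\emptyset$ is regular and has rank $q-1$ at $z^1$.

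Choose the ordinary observations and the $\zeta_j$ to be real and generic. By symmetry, $\dim W^J$ depends only on $|J|$. It is convex in $|J|$, because $W^J\cap W^{J'}=W^{J\cup J'}$ and $W^J+W^{J'}\subseteq W^{J\cap J'}$. Therefore
$$\dim W^J\le(1-|J|/s)(s+a).$$

Consider the semialgebraic set of pairs $(\Omega,\tau)\in(W^\emptyset\setminus\{0\})\times\mathbb R^s$ such that
$$\tau_j\Omega_{11}'(\zeta_j)+\Omega_{12}'(\zeta_j)=0\qquad(j\in[s]).$$
Partition it according to the set $J$ of indices at which both derivatives vanish. For $j\notin J$, the value $\tau_j$ is determined by $\Omega$. So the part indexed by $J$ has dimension at most
$$\dim W^J+|J|\le s+a(1-|J|/s).$$

If $a\le0$, this is at most $s$. Nonempty fibres over $\tau$ have dimension at least one, so almost every fibre is empty.

If $a\ge1$, the whole set has dimension at most $s+a$, and every fibre has dimension at least $a$. So almost every fibre has dimension exactly $a$. Moreover, the pairs with $\Omega$ in a given proper algebraic subset of $W^\emptyset$ form a set of dimension less than $s+a$. Hence, when $P=\emptyset$, almost every fibre contains a regular matrix of rank $q-1$ at $z^1$. $\square$

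*Existence.* Let $n\ge K\gamma_0$. For almost all $(z,x)$, the forms of every layer have trivial kernel. For $q\ge2$, this follows from Lemma 11 applied with $\lceil K\gamma\rceil\le n$ observations. For $U=\{u\}$, it follows by taking, for each $uv\in F$, $K$ observations equal to the $v$th coordinate vector.

If a stress existed, consider the last layer whose set $F$ meets its support. The rows of the stress indexed by $U$ would involve only entries in $F$, giving a nonzero kernel element for that layer. So there is no stress. Lemma 1 and Fubini's theorem give the first assertion.

*Failure.* Work on the first layer, which has $q\ge2$, and let $n=\lceil K\gamma_0\rceil-1$. Then $a\ge1$. The limit in Lemma 11 is onto, so its kernel varies continuously under perturbation. We obtain actual data for which $R_x$ is onto and $\ker R_x$ contains a regular matrix of rank $q-1$ at $z^1$.

Over the Zariski open set of complex $(z,x)$ where $R_x$ is onto, the kernels form a vector bundle with irreducible total space. Being regular and having rank $q-1$ at $z^i$ is an open condition on this space. It is nonempty for $i=1$, and by symmetry for each $i$. These open sets intersect, so a good matrix exists for almost every real design.

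Since $n<K(q+1)/2\le(K-2)q$, Lemma 9 applies. As in the proof of Theorem 2(b), the estimator can fail. The same holds for smaller sample sizes, by discarding observations. $\square$

### A.3 Proof of Corollary 5

Choose $K$ points in a ball inside $\mathcal Z$ at which the evaluation matrix of the basis is nonsingular. Approximate a path through them by a polynomial path in the ball. The basis functions remain linearly independent along this path. Since they are analytic, their Wronskian is nonzero at some parameter value, say $t=0$.

The space therefore has a basis whose restrictions to the path satisfy $\psi_k(t)=t^k+\mathcal O(t^K)$ for $0\le k<K$. Since $\epsilon^{-k}\psi_k(\epsilon t)\to t^k$, every polynomial design matrix is a limit of design matrices for the given space, after a change of basis.

For $n\ge(K+1)\gamma_0$, almost all polynomial data have no stress at all. Indeed, Lemma 8 gives $|F|\le\gamma_0r(F)$ for every $F\subseteq\bar E$, while a stress would give $nr(F_m)<(K+1)|F_m|$ by Lemma 7(a). Appendix A.2 gives the same conclusion for $n\ge K\gamma_0$ when $K\ge7p^2(p+|E|)$.

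Injectivity of $R_x$ persists under perturbation of the design matrix. It therefore holds at some data set for the analytic basis, and by analyticity at almost every data set. It also forces the design matrix to have rank $K$, so the proof of Lemma 1 applies.

For the lower bounds, Appendices A.1 and A.2 provide, on an induced subgraph, a surjective $R_{\bar x}$ and a stress that is positive semidefinite of corank one at every design point. After a small perturbation of the design matrix and of $\bar x$, there is a nearby stress. Its values at the design points are singular and their other eigenvalues are positive, so it lies in $\mathcal C_0$. The objective is thus unbounded on a nonempty open set of $(z,x)$, which has positive probability. $\square$

### A.4 Proof of Lemma 1

On the closed cone $\mathcal C_\sigma$, the linear part of (1) is nonnegative and vanishes only at zero and at stresses. If there is no stress, it is bounded below by a positive multiple of $\|\Omega\|$. The log-determinants grow at most logarithmically. The objective is therefore coercive. It is also lower semicontinuous and finite at $I$, so it has a minimizer. For $n\ge K$ the values $\Omega(z^i)$ determine $\Omega$, and strict convexity gives uniqueness.

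If $\Omega\in\mathcal C_\sigma$ is a stress that is nonzero at some $z^i$, then the objective at $I+t\Omega$ tends to $-\infty$ as $t\to\infty$. $\square$

## References

B. Ådlandsvik. Joins and higher secant varieties. *Math. Scand.*, 61:213–222, 1987.

E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris. *Geometry of Algebraic Curves, Volume I*. Springer, 1985.

E. Ben-David. Sharp lower and upper bounds for the Gaussian rank of a graph. *J. Multivar. Anal.*, 139:207–218, 2015.

D. I. Bernstein. Rigidity theory in statistical inference. *arXiv:2601.10864*, 2026.

D. I. Bernstein, S. J. Gortler, and L. Theran. Maximum likelihood thresholds of generic linear concentration models. *arXiv:2305.06280*, 2023.

D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam, and L. Theran. Maximum likelihood thresholds via graph rigidity. *Ann. Appl. Probab.*, 34(3), 2024.

G. Blekherman and R. Sinn. Maximum likelihood threshold and generic completion rank of graphs. *Discrete Comput. Geom.*, 61:303–324, 2019.

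A. T. Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. *arXiv preprint*, 2023.

S. L. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. *Scand. J. Stat.*, 20:263–270, 1993.

C. Ciliberto and R. Miranda. Matching conditions for degenerating plane curves and applications. In *Projective Varieties with Unexpected Properties*. De Gruyter, 2005.

P. Danaher, P. Wang, and D. M. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B*, 76:373–397, 2014.

J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 212:349–363, 2008.

G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control*, 13:493–520, 1975.

S. Friedland. Inverse eigenvalue problems. *Linear Algebra Appl.*, 17:15–51, 1977.

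A. V. Goldberg. Finding a maximum density subgraph. Technical report, University of California, Berkeley, 1984.

H. Grauert and G. Mülich. Vektorbündel vom Rang 2 über dem $n$-dimensionalen komplex-projektiven Raum. *Manuscripta Math.*, 16:75–100, 1975.

E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 24:386–407, 2018.

M. Kolar, A. P. Parikh, and E. P. Xing. On sparse nonparametric conditional covariance selection. In *Proc. of ICML*, 2010.

J. Lu, M. Kolar, and H. Liu. Post-regularization inference for time-varying nonparanormal graphical models. *J. Mach. Learn. Res.*, 18, 2018.

C. Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann. Stat.*, 40:238–261, 2012.

J. Wang and M. Kolar. Inference for sparse conditional precision matrices. *arXiv:1412.7638*, 2014.

J. Zhang and Y. Li. High-dimensional Gaussian graphical regression models with covariates. *J. Am. Stat. Assoc.*, 118:2088–2100, 2023.

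S. Zhou, J. D. Lafferty, and L. A. Wasserman. Time varying undirected graphs. *Mach. Learn.*, 80:295–319, 2010.
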